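# Sparse Attention in Few Parameters: Trading Samples for Model Size When Transformers Learn Parity with Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Zhang, Lin and Zhang proved that a one-layer Transformer trained by SGD on chain-of-thought (CoT) data learns a $k$-sparse parity of $n$ bits. Their theorem uses $\tilde O(n)$ samples and $\tilde\Theta(k^2)$ parameters, and requires $k$ to lie between $n/\log^5 n$ and $n/\log^4 n$. For the same architecture and loss, we prove a trade-off for every $k\le n$: three SGD steps on $P$ parameters succeed with $\tilde O(nk/P)$ samples, for all $P$ from $k\,\mathrm{polylog}(n)$ to $nk$. Within their parameter budget, the sample size drops to $\mathrm{polylog}(n)$. Within their sample budget, the model shrinks to $\tilde O(k)$ parameters. Both ends of the trade-off are information-theoretically optimal up to logarithmic factors. We also prove that every learner using noisy gradients in $P$ dimensions needs an effective sample size of $\Omega(nk/P)$, whatever its architecture and number of steps.

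## 1 Introduction

Supervising the intermediate steps of a computation can make it much easier to learn. Parity is the standard test case, for recurrent networks [1] as well as Transformers [2, 3]. Wen et al. [2] analyze mini-batch SGD on a Transformer with random embeddings, softmax attention and a trained ReLU layer. With CoT, their model learns from $\tilde O(n)$ samples and develops one-hot attention. Without CoT, a model of the same size needs $2^{\Omega(k)}$ samples.

Their positive result leaves two large gaps. The secret has about $k\log n$ bits, while the model has more than $k^2$ parameters. Also, each CoT sequence carries $k$ labels, so $O(\log n)$ sequences already determine the secret. We close both gaps up to logarithmic factors and show how the two resources can be exchanged. Our contributions are the following.

1. For every $k\le n$, three SGD steps on $P$ parameters give perfect accuracy and one-hot attention from $\tilde O(nk/P)$ samples (Theorem 3 and Corollary 4). The embedding dimension can be as small as $\tilde O(\sqrt k)$.
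2. Any adaptive learner that sees noisy $P$-dimensional gradients, with total effective sample size $N$, needs $NP=\Omega(nk)$ (Theorem 2).

| Result | Range of $k$ | Trained parameters | Samples |
|---|---|---|---|
| Kim and Suzuki [3] (a different model) | powers of 2 | $\Theta(nk)$ | $n^{2+\epsilon}$ |
| Wen et al. [2, Theorem 3] | $n/\log^5n$ to $n/\log^4n$ | $\tilde\Theta(k^2)$ | $\tilde O(n)$ |
| Corollary 4(i) | as in [2] | $9k^2$ | $\mathrm{polylog}(n)$ |
| Corollary 4(ii) | all | $\tilde O(k)$ | $O(n\log n)$ |
| Corollary 4(iii) | all | $\tilde O(nk)$ | $O(\log n)$ |
| Corollary 4(iv) | all | $\Theta(P)$ | $\tilde O(nk/P)$ |

We keep the data, architecture and loss of [2], and change the initialization and hyperparameters. Part (i) trains the same weight matrices as [2] in full. The other parts leave a fixed subset of their entries frozen.

## 2 Motivating Example: Sketching a Table of Correlations

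Write bits as signs. The CoT for secret indices $S_1,\dots,S_k$ is $z_t=z_{t-1}x_{S_t}$, so
$$\mathbb E[z_{t-1}z_tx_j]=\mathbf 1[j=S_t].$$
Learning the secret means locating the ones in this $k\times n$ table. With $N$ samples, each entry has an error of order $N^{-1/2}$. A learner that stores the whole table therefore needs only $O(\log n)$ samples.

Suppose instead that the learner stores $P$ random linear combinations of the entries. When it reads one entry back, each other entry contributes with a coefficient of order $P^{-1/2}$. The $k$ ones add variance $k/P$, and the $nk$ sampling errors add variance $nk/(NP)$. This heuristic suggests the conditions $P\gg k$ and $NP\gg nk$.

The rest of the paper proves that SGD on a Transformer meets these conditions. The main difficulty is that the same random embeddings serve as keys, queries and values, and they are far from linearly independent.

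## 3 Theoretical Analysis

### 3.1 Notations and Definitions

We write $L=\log n$. The notation $\tilde O$ hides powers of $L$.

**Definition 1 (Parity with CoT).** The secret is an injective map $S:[k]\to[n]$. A sample is the sequence
$$u=(x_1,\dots,x_n,z_0,z_1,\dots,z_k),$$
where $x$ is uniform on $\{\pm1\}^n$, $z_0=1$ and $z_t=z_{t-1}x_{S_t}$. We call any such sequence *valid*.

**Definition 2 (Transformer and loss).** A *token* is a pair $c\in\mathcal A=[n+k]\times\{\pm1\}$. The embeddings $e_c$ are independent, uniform on $\{\pm d^{-1/2}\}^d$, and frozen. To predict $z_t$, the model uses the query $p_t=(n+t,z_{t-1})$ and the attention distribution
$$\alpha_t(c)\propto\exp(e_c^\top Ae_{p_t})\quad\text{on the tokens }c=(j,u_j),\ j\le n+t.$$
It computes
$$o_t=\sum_c\alpha_t(c)e_c,\qquad f_t=h^\top\mathrm{ReLU}\big(W(e_{p_t};o_t)\big).$$
Here $A\in\mathbb R^{d\times d}$, $W\in\mathbb R^{4r\times2d}$, and $h\in\mathbb R^{4r}$ is frozen. The loss of a sequence is $\sum_{t=1}^k\max\{0,1-z_tf_t\}$.

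This is the model of [2, Definitions 2–6] with width $4r$, with a bit $b$ written as $(-1)^b$, and with the sign of $h$ reversed. As in [2], the frozen embeddings are not counted as parameters. They are independent of $S$.

**Definition 3 (Training).** Let $r\le d$ and $\mathsf Q=[r]$. Each SGD step averages the gradient over a fresh batch of $B$ sequences. It updates the block $\mathsf K\times\mathsf Q$ of $A$, the first $d$ columns of $W$, and the columns $d+\mathsf V$ of $W$. We consider two choices, indexed by $\chi$.

- *Full training* ($\chi=1$): $r=d$ and $\mathsf K=\mathsf V=[d]$. All entries of $A$ and $W$ are trained.
- *Split training* ($\chi=0$): $\mathsf K=[\lfloor d/2\rfloor]$ and $\mathsf V=[d]\setminus\mathsf K$.

In both cases, between $6dr$ and $9dr$ parameters are trained. If $r=d$, then $A$ and $W$ have $9d^2$ entries in total.

### 3.2 Lower Bounds on Samples and Parameters

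A model that predicts every step of every valid sequence determines $S$. We therefore state the lower bounds for recovering $S$. The first is a counting argument.

**Theorem 1 (Information Limits).** *Suppose a learner recovers every $S$ with probability at least $3/4$. Then it uses at least $\log_2(n/e)-1$ samples. If its output is determined by $P$ numbers of $b$ bits each and by randomness independent of $S$, then $Pb\ge k\log_2(n/e)-1$.*

To relate the two resources, we use a version of noisy gradient descent [4]. An average of $B$ independent gradients of norm at most one has mean squared error at most $1/B$. The following model replaces this error by isotropic Gaussian noise of that size.

**Definition 4 (Noisy-gradient learner).** The learner runs for finitely many rounds. In round $i$, it adaptively chooses a number $B_i>0$ and a function $g_i$ from sequences to the unit ball of $\mathbb R^P$. It receives
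$$\mathbb E_S[g_i(u)]+\mathcal N\big(0,I_P/(PB_i)\big).$$
It has *effective sample size* $N$ if $\sum_iB_i\le N$ always holds.

For example, $g_i$ can be the clipped and normalized gradient of any loss, for any model with $P$ trained parameters.

**Theorem 2 (Few Parameters Need Many Samples).** *Let $n\ge2$ and $1\le k\le n$. A noisy-gradient learner that recovers every $S$ with probability at least $3/4$ satisfies*
$$NP\ge k(n-1)/700.$$

The proofs are in Appendix A.2. Theorem 2 is tight in its model up to a logarithm. Querying the products $z_{t-1}z_tx_j/\sqrt P$ in groups of $P$, with $B_i=O(\log n)$, recovers $S$.

Theorem 2 is not a lower bound for exact mini-batch gradients, from which specially designed networks can extract individual samples [4, 5]. We next show that mini-batch SGD on the Transformer attains the same rate $nk/P$.

### 3.3 The Sample–Parameter Trade-off with CoT

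Let $\mathcal Q$ be the set of queries that can occur. It consists of all $(n+t,\sigma)$ with $t\in[k]$ and $\sigma=\pm1$, except $(n+1,-1)$. For $\nu=(l,\sigma)\in[r]\times\{\pm1\}$, define the block
$$\mathcal Q_\nu=\{(n+t,\sigma)\in\mathcal Q:\ t\equiv l \pmod r\}.$$

**Assumption 1 (Initialization).** Let $\bar e=\frac12\sum_{c\in\mathcal A}e_c$ and $R=\sqrt n/L$. Let $\mathbf 1_l$ be the $l$-th basis vector of $\mathbb R^d$. We start from $A=0$. For each $\nu=(l,\sigma)$ there are two neurons $(\nu,\pm)$, with output weights $\pm h_0$ and a common initial row $\Lambda w_\nu$, where
$$w_\nu=\Big(\sum_{q\in\mathcal Q_\nu}e_q\ ;\ \ \sigma R\sqrt d\,\mathbf 1_l-\bar e\Big).$$

This initialization does not depend on $S$, and the initial output is identically zero. The scalars $h_0,\Lambda$ and the learning rates are given in (1) in Appendix A.1. All are polynomially bounded.

**Theorem 3 (Learning at Every Model Size).** *There is an absolute constant $C$ such that the following holds for all large $n$, all $1\le k\le n$ and every secret $S$. Suppose that*
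$$CL^5\le r\le d\le n^2,\qquad dr\ge CkL^6,$$
*and let*
$$B=\Big\lceil CL\Big(1+\frac{L^5k}{r}\Big)\Big(1+\frac{L^5n}{d}\Big)^{1+\chi}\Big\rceil .$$
*Run three SGD steps from Assumption 1. With probability at least $1-1/n$, the trained model satisfies*
$$z_tf_t\ge1\qquad\text{and}\qquad\big|\alpha_t((j,u_j))-\mathbf 1[j=S_t]\big|<n^{-8}$$
*for every valid sequence, every $t\in[k]$ and every $j\le n+t$. The same holds with $O(\log n)$-bit weights and activations.*

In particular, greedy decoding produces the correct chain and the correct parity on every input.

**Corollary 4.** *The conclusion of Theorem 3 is attained in each of the following ways.*

1. *(i) For $k$ in the range of [2], by full training with $9k^2=o(nk/\log n)$ parameters and $O(\log^{26}n)$ samples.*
2. *(ii) For every $k$, with $O(k\log^{10}n)$ parameters in total and $O(n\log n)$ samples.*
3. *(iii) For every $k$, with $\tilde O(nk)$ trained parameters and $O(\log n)$ samples.*
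4. *(iv) For every $k$ and every $P\in[kL^{11},nk]$, with $\Theta(P)$ trained parameters and $\tilde O(nk/P)$ samples. If $P\le k^2$, the total number of parameters can also be taken to be $\Theta(P)$.*

By Theorem 1, the model size in (ii) is optimal up to logarithmic factors, and the sample size in (iii) is optimal up to a constant.

The corollary also widens the separation from training without CoT. Using [6], Wen et al. [2, Theorem 2] show that constant-pass SGD without CoT needs $2^{\Omega(k)}$ samples when the model has $o(nk/\log n)$ parameters and uses $O(\log n)$ bits of memory per parameter. For the model in (i), CoT thus reduces the sample size from $2^{n/\mathrm{polylog}(n)}$ to $\mathrm{polylog}(n)$.

*Proof Sketch.* The division into three phases is due to [2]. In their analysis, each neuron is active on about half of all queries. The sampling errors of all $k$ positions then accumulate into a term of order $\sqrt{nk/(Bd)}$. Their control of the activations also needs $d\gg k$. We remove both restrictions.

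**Phase 1. Sparse activations without a bias.** Under uniform attention, $\langle\bar e,o_t\rangle\approx1/2$. The term $-\bar e$ therefore acts as a threshold, although the architecture has no bias. Neuron pair $\nu$ is active exactly on $\mathcal Q_\nu$, so it collects signal and noise from only about $k/r$ positions.

**Phase 2. Storing the dependencies in superposition.** The second gradient writes all $k$ dependencies into a block of $\Theta(dr)$ entries of $A$. To bound their interference, we multiply each embedding by an independent sign. This preserves the distribution and turns each attention score into a low-degree polynomial in the signs. Under full training, this polynomial has an extra term because keys and values share coordinates. Split training removes that term.

**Phase 3. Switching from queries to keys.** Once attention is one-hot, the term $\sigma R\sqrt d\,\mathbf 1_l$ dominates. Each neuron is now gated by one coordinate of the retrieved embedding. The resulting kernel contains a product of a query similarity and a key similarity, so one step fits all $k$ XOR tables.

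## 4 Additional Related Work

**Parity with CoT.** Wies et al. [1] showed that intermediate supervision makes parity learnable by recurrent networks. Kim and Suzuki [3] obtained a one-step guarantee for a Transformer with one-hot positions and a fixed link function designed for parity. Later work treats other sparse Boolean functions and reinforcement learning [7]. Other recent papers show how to internalize the chain, using batches of size $n^{2+\epsilon}$ [8] or linear attention with a fixed parity activation [9]. We know of no earlier SGD guarantee for parity with CoT that has nearly linear model size in $k$, or that gives the trade-off $nk/P$.

**Associative Memories with Random Embeddings.** Nichani, Lee and Bietti [10] show that a one-layer Transformer can store a number of associations nearly linear in its parameter count. The closest work in spirit is that of Vural, Bietti, Soltanolkotabi and Wu [11]. They study early gradient steps on a token-retrieval task, find that capacity depends multiplicatively on sample size, dimension and sequence length, and give a lower bound for that problem. In our task, $k$ different positions must be retrieved, and each label is an XOR of the query and the retrieved bit. Our paired neurons and large initialization scale are standard devices from lazy training [12].

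**Lower Bounds.** The sample complexity bounds of [13] concern arbitrary targets in a Transformer class and grow with the number of parameters. Here the target class is fixed, and additional parameters reduce the interference in the gradient. The proof of Theorem 2 borrows the comparison of neighboring hypotheses from adaptive sensing [14] and the truncated change of measure from bandit lower bounds [15].

## 5 Conclusion and Future Works

With CoT, a one-layer Transformer learns parity in three SGD steps once the product of samples and trained parameters reaches $\tilde O(nk)$, down to the information limit of either resource. Three questions remain open.

- For $d\le k$, our bound is $\tilde O(nk/d^2)$ under split training and $\tilde O(n^2k/d^3)$ under full training. We do not know whether full training can attain the former.
- Between the endpoints, our lower bound holds for noisy gradients. A lower bound for exact mini-batch SGD on this architecture is still missing.
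- Like that of [2], our initialization is built from the embeddings. It would be useful to handle independent Gaussian weights.

## Appendix A: Omitted Proofs

### A.1 Notation and Assumptions

In the proof of Theorem 3, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $C$. We first take $C$ large and then take $n$ large. A statement holds *w.h.p.* if it fails with probability $O(n^{-20})$. We use $O(n^{10})$ such statements, counting all choices of indices, and intersect them without further comment. The standard inequalities we use are collected in A.5.

The learning rates and scales are
$$\varepsilon=\frac1{16n},\quad\eta_1=\eta_2=\eta=\frac{n^3d^3}{\varepsilon r|\mathsf K||\mathsf V|},\quad\eta_3=\frac{20\eta}{\varepsilon r},\quad h_0=\sqrt{\frac\varepsilon{2\eta}},\quad\Lambda=100nh_0(\eta+\eta_3).\tag{1}$$
Thus $2\eta h_0^2=\varepsilon$ and $2\eta_3h_0^2=20/r$. We also put
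$$\rho=\sqrt{L/d},\quad\gamma=\sqrt{L/r},\quad\beta=\sqrt{L/B},\quad\tau=C^{-1/2}L^{-2},$$
$$\kappa=1+k\gamma^2,\qquad\omega=\rho+\sqrt n\,\rho\beta+\chi n\rho^2\beta,\qquad\theta=\beta+\omega .$$
Each block $\mathcal Q_\nu$ has at most $\lceil k/r\rceil\le\kappa$ elements.

**Lemma 1.** *Under the hypotheses of Theorem 3:*

- *(a) $\rho\le\gamma\le\tau$, $\ \sqrt k\,\gamma\rho\le\tau$, and $\sqrt k\,\gamma\beta\le\tau$.*
- *(b) $\sqrt\kappa\,\omega\le4\tau$ and $\sqrt\kappa\,\beta\le2C^{-1/2}$.*
- *(c) $\sqrt k\,\gamma\theta\lesssim\tau$, $\ \sqrt\kappa\,\theta\lesssim1$, and $k\gamma\rho\beta\lesssim\tau$.*

*Proof.* Part (a) follows from $d\ge r\ge CL^5$, $dr\ge CkL^6$ and $B\ge CL^6k/r$. It gives $\kappa\rho^2\le2\tau^2$. Since $\kappa\le1+L^5k/r$, the definition of $B$ gives
$$\kappa\beta^2\le C^{-1}(1+L^5n/d)^{-1-\chi}.$$
Hence $\kappa n\rho^2\beta^2\le\tau^2$ and $\chi\kappa n^2\rho^4\beta^2\le\tau^2$, which proves (b). Part (c) follows from (a), (b) and $k\gamma\rho\beta\le(\sqrt k\gamma)(\sqrt n\rho\beta)\le\sqrt\kappa\,\omega$. ∎

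For $\mathsf X\subseteq[d]$, let $\Pi_{\mathsf X}$ be the coordinate projection, and define
$$\Gamma^{\mathsf X}_{cc'}=\frac d{|\mathsf X|}\langle\Pi_{\mathsf X}e_c,e_{c'}\rangle,\qquad\Gamma=\Gamma^{[d]}.$$
These matrices have unit diagonal. By Lemma 8, w.h.p., for $c\ne c'$,
$$|\Gamma_{cc'}|,\ |\Gamma^{\mathsf K}_{cc'}|,\ |\Gamma^{\mathsf V}_{cc'}|\lesssim\rho,\qquad|\Gamma^{\mathsf Q}_{cc'}|\lesssim\gamma.\tag{2}$$

### A.2 Lower Bounds

*Proof of Theorem 1.* There are $n!/(n-k)!\ge(n!)^{k/n}\ge(n/e)^k$ secrets. Draw $S$ uniformly. Given the inputs $x$ and the learner's randomness, $N$ sequences can take at most $2^{kN}$ values. The success probability is therefore at most $2^{kN}(e/n)^k$. In the same way, it is at most $2^{Pb}(e/n)^k$. Both claims follow. ∎

*Proof of Theorem 2.* Write $g(x,S)$ for the value of a query $g$ on the sequence generated by $x$ and $S$. For a transposition $\pi=(j\ j')$ of $[n]$, define
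$$\hat g_S(\pi)=\mathbb E_x[x_jx_{j'}\,g(x,S)].$$
By Bessel's inequality, $\sum_\pi\|\hat g_S(\pi)\|^2\le1$ for every $S$.

Let $S'=\pi\circ S$. If $x_j=x_{j'}$, then $S$ and $S'$ generate the same sequence. So for every $x$,
$$g(x,S)-g(x,S')=-x_jx_{j'}\big(g(x,S)-g(x,S')\big).$$
Taking expectations gives
$$\|\mathbb E_Sg-\mathbb E_{S'}g\|^2\le2\|\hat g_S(\pi)\|^2+2\|\hat g_{S'}(\pi)\|^2.\tag{3}$$

For a run of the learner, define the *load*
$$\mathcal E_S(\pi)=P\sum_iB_i\|\hat g_{i,S}(\pi)\|^2 .$$
For every run and every $S$, we have $\sum_\pi\mathcal E_S(\pi)\le NP$.

Fix $S$ and $\pi$ with $S'\ne S$. Stop the learner at the first query that takes $\mathcal E_S(\pi)$ or $\mathcal E_{S'}(\pi)$ above $1/64$, before that query is answered. Let $E$ be the event that it is stopped with the first load above $1/64$. Let $E'$ be the corresponding event for the second load. Both events are determined by the stopped transcript, in which we include the learner's randomness.

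An answered query contributes $\frac12PB_i\|\mathbb E_Sg_i-\mathbb E_{S'}g_i\|^2$ to the Kullback–Leibler divergence. By (3) and the chain rule, the stopped transcripts under $S$ and $S'$ have divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

Apply this to the union of $E'$ and the event that the learner is not stopped and outputs $S$. Under $S'$, the learner outputs $S$ with probability at most $1/4$. Therefore
$$\tfrac34\le\Pr\nolimits_S(\text{output }S)\le\Pr\nolimits_S(E)+\Pr\nolimits_{S'}(E')+\tfrac14+\tfrac18 .$$
By Markov's inequality,
$$\tfrac38\le64\,\mathbb E_S\,\mathcal E_S(\pi)+64\,\mathbb E_{S'}\,\mathcal E_{S'}(\pi),$$
where the expectations are over complete runs.

Each $S$ is moved by exactly $\Delta=k(2n-k-1)/2\ge k(n-1)/2$ transpositions. The map $(S,\pi)\mapsto(S',\pi)$ permutes the pairs under consideration. Averaging over these pairs gives $3/8\le128NP/\Delta$, so $NP\ge3k(n-1)/2048$. ∎

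### A.3 Dynamics with CoT

#### A.3.1 Auxiliary Statistics

For a query $q=(n+t,\sigma)\in\mathcal Q$, let $\mathcal S_q=\{S_t\}\times\{\pm1\}$ be its two secret tokens. Let $[q]$ be the block containing $q$, and let $\mathcal B_q=\bigcup_{q'\in[q]}\mathcal S_{q'}$. Then $|\mathcal B_q|\le2\kappa$, and $\mathcal B_q$ contains no query. For a sequence $u$, define
$$y_q=z_t\mathbf 1[z_{t-1}=\sigma],\qquad\bar\alpha_q((j,b))=\frac{\mathbf 1[j\le n+t,\ u_j=b]}{n+t}.$$
Let $\hat{\mathbb E}_i$ denote the average over batch $i\in\{1,2,3\}$. The first two steps are described by
$$T_q(c)=n\,\hat{\mathbb E}_1\sum_{q'\in[q]}y_{q'}\bar\alpha_{q'}(c),\qquad M_q(c)=n\,\hat{\mathbb E}_2[y_q\bar\alpha_q(c)],$$
$$J_q(c,c')=n^2\,\hat{\mathbb E}_2[y_q\bar\alpha_q(c)\bar\alpha_q(c')].$$
These statistics do not depend on the embeddings. Finally, put
$$\lambda_q=\frac{n\Pr(z_{t-1}=\sigma)}{2(n+t)}\in\big[\tfrac18,\tfrac12\big],\qquad m_q((j,b))=\lambda_q\,\sigma b\,\mathbf 1[j=S_t].$$

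**Lemma 2.** *W.h.p.,*
$$|M_q(c)-m_q(c)|\lesssim\beta,\qquad\Big|T_q(c)-\sum_{q'\in[q]}m_{q'}(c)\Big|\lesssim\sqrt\kappa\,\beta,$$
$$|J_q(c,c')|\lesssim\beta+\mathbf 1[c\in\mathcal S_q]+\mathbf 1[c'\in\mathcal S_q].$$
*Consequently,*
$$|M_q(c)|\lesssim\beta+\mathbf 1[c\in\mathcal S_q],\qquad|T_q(c)|\lesssim\sqrt\kappa\,\beta+\mathbf 1[c\in\mathcal B_q]\lesssim1,\qquad\rho\|T_q\|_2\lesssim\tau.\tag{4}$$

*Proof.* We have $y_q=\sigma x_{S_t}\mathbf 1[z_{t-1}=\sigma]$. The bit $x_{S_t}$ is independent of the family $(u_j:j\le n+t,\ j\ne S_t)$. Hence $n\,\mathbb E[y_q\bar\alpha_q(c)]=m_q(c)$, and $\mathbb EJ_q(c,c')=0$ when $c,c'\notin\mathcal S_q$. Both $M_q(c)$ and $J_q(c,c')$ are averages of independent variables in $[-1,1]$, so Hoeffding's inequality gives their bounds.

For $c=(j,b)$, one sequence contributes to $T_q(c)$ the value
$$\mathbf 1[u_j=b]\sum_{t':\ (n+t',\sigma)\in[q],\ n+t'\ge j}\frac{\sigma n}{n+t'}\,\mathbf 1[z_{t'-1}=\sigma]\,x_{S_{t'}}.$$
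The sum is a martingale with at most $\kappa$ increments, each bounded by one. Its sub-Gaussian norm is therefore $O(\sqrt\kappa)$. Multiplying by an indicator and centering preserve this bound. Hoeffding's inequality over the batch gives the claim for $T_q$.

The sets $\mathcal S_{q'}$ for $q'\in[q]$ are disjoint, so the entrywise bounds in (4) follow. Finally, $\rho\|T_q\|_2\lesssim\rho\sqrt\kappa(1+\sqrt n\beta)\le\sqrt\kappa\,\omega\lesssim\tau$. ∎

The key and value coordinates interact through
$$H_q(a,c)=\sum_{c'}\Gamma^{\mathsf K}_{ac'}M_q(c')\Gamma^{\mathsf V}_{c'c}.$$

**Lemma 3.** *W.h.p., $|H_q(a,a)-M_q(a)|\lesssim\omega$, and for $c\ne a$,*
$$|H_q(a,c)|\lesssim\rho\big(|M_q(a)|+|M_q(c)|+\omega\big).$$

*Proof.* The terms with $c'\in\{a,c\}$ contribute $M_q(a)$ if $a=c$. Otherwise they contribute $O(\rho(|M_q(a)|+|M_q(c)|))$, by (2).

For the remaining terms, condition on the data and on $e_a,e_c$. The pairs $(\sqrt d\,\Gamma^{\mathsf K}_{ac'},\sqrt d\,\Gamma^{\mathsf V}_{c'c})$ are independent over $c'$, and their entries have sub-Gaussian norm $O(1)$. The product of the two entries has mean $\Gamma_{ac}$ under full training. It has mean zero under split training, because $\mathsf K\cap\mathsf V=\emptyset$. By Bernstein's inequality, these terms sum to
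$$O\Big(\frac{L\|M_q\|_2+\chi|\Gamma_{ac}|\,\|M_q\|_1}{d}\Big)=O\Big(\rho^2(1+\sqrt n\beta)+\chi|\Gamma_{ac}|\,\rho^2(1+n\beta)\Big).$$
This is $O(\omega)$ if $a=c$ and $O(\rho\omega)$ otherwise. ∎

#### A.3.2 First Step: Gating by the Query

Let $\bar o_t=\sum_c\bar\alpha_{p_t}(c)e_c$ be the output of uniform attention.

**Lemma 4.** *The following hold w.h.p. for $\nu=(l,\sigma)$, with uniform $o(1)$ terms.*

- *(a) For each sequence in the first two batches and each $t$,*
$$\langle w_\nu,(e_{p_t};\bar o_t)\rangle=\mathbf 1[p_t\in\mathcal Q_\nu]-\tfrac12+o(1).$$
- *(b) For all $p\in\mathcal Q$ and $a\in\mathcal A$,*
$$\langle w_\nu,(e_p;e_a)\rangle=R\big(\sigma\,\mathrm{sgn}(e_a[l])+o(1)\big).$$

*Proof.* Condition on the data. Since $|\mathcal A|\le4n$ and $\|\bar\alpha_q\|_2\le n^{-1/2}$, Lemma 8 gives
$$\sum_{q\in\mathcal Q_\nu}\langle e_q,e_p\rangle=\mathbf 1[p\in\mathcal Q_\nu]+O(\rho\sqrt\kappa),$$
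$$\langle\bar e,\bar o_t\rangle=\tfrac12+O(\rho),\qquad|\langle\bar e,e_a\rangle|\lesssim1+\rho\sqrt n .$$
Here $\rho\sqrt\kappa\lesssim\tau=o(1)$. The number $\sqrt d\,\bar o_t[l]$ is an average of $n+t$ independent signs, so $R\sqrt d\,|\bar o_t[l]|\lesssim R\sqrt{L/n}=L^{-1/2}$. This proves (a).

For (b), note that $R\sqrt d\,e_a[l]=R\,\mathrm{sgn}(e_a[l])$, while $1+\rho\sqrt n\le1+\sqrt n/L^2=o(R)$. ∎

Every input $\xi=(e_p;o)$ to the ReLU layer has norm at most $\sqrt2$. The gradient with respect to any row of $W$ has norm at most $\sqrt2kh_0$. So over all three steps, a preactivation at a fixed input changes by at most
$$2kh_0(2\eta+\eta_3)\le\Lambda/25.$$

Call $\xi$ *regular* if $|\langle w_\nu,\xi\rangle|>1/4$ for every $\nu$. At a regular input, both neurons $(\nu,\pm)$ keep the gate $G_\nu(\xi)=\mathbf 1[\langle w_\nu,\xi\rangle>0]$ throughout training. The output there is
$$f=\sum_\nu G_\nu(\xi)\langle D_\nu,\xi\rangle,\qquad D_\nu=h_0(W_{\nu,+}-W_{\nu,-}).$$
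Suppose that all inputs in batch $i$ are regular and satisfy $|f_t|<1$. The loss is then linear, and step $i$ performs
$$D_\nu\leftarrow D_\nu+2\eta_ih_0^2\ \hat{\mathbb E}_i\sum_tz_t\,G_\nu(e_{p_t};o_t)\,(e_{p_t};\Pi_{\mathsf V}o_t),\tag{5}$$
$$A\leftarrow A+\eta_i\,\Pi_{\mathsf K}\ \hat{\mathbb E}_i\sum_tz_t\Big(\sum_c\alpha_t(c)e_ce_c^\top-o_to_t^\top\Big)\frac{\partial f_t}{\partial o_t}\,e_{p_t}^\top\,\Pi_{\mathsf Q}.\tag{6}$$

**Lemma 5.** *Assume the conclusions of Lemma 4. After each of the first two steps, $|f|\le1/4$ at every regular input. After the second step, $e_a^\top Ae_p=nX(a,p)$, where*
$$X(a,p)=\sum_{q\in\mathcal Q}\Gamma^{\mathsf Q}_{pq}\Big[\sum_cH_q(a,c)T_q(c)-\frac1n\sum_{c'}\Big(\sum_c\Gamma^{\mathsf K}_{ac}J_q(c,c')\Big)\Big(\sum_c\Gamma^{\mathsf V}_{c'c}T_q(c)\Big)\Big].\tag{7}$$

*Proof.* Initially $D_\nu=0$, so $f=0$ and the first step leaves $A=0$. Attention is thus uniform on the first two batches. By Lemma 4(a), their inputs are regular and have gates $\mathbf 1[p_t\in\mathcal Q_\nu]$.

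Exactly one gate is open at each position. By (5), each of the two steps increases $\sum_\nu\|D_\nu\|$ by at most $\sqrt2\varepsilon k$. Hence $|f|\le4\varepsilon k\le1/4$ at regular inputs. The bound after the first step justifies (5) and (6) in the second.

After the first step, the derivative at a query $q$ in the second batch is
$$\frac{\partial f}{\partial o}=\frac\varepsilon n\sum_cT_q(c)\,\Pi_{\mathsf V}e_c.$$
Substituting this into (6) gives
$$e_a^\top Ae_p=\frac{\eta\varepsilon\,r|\mathsf K||\mathsf V|}{d^3n^2}X(a,p)=nX(a,p).\qquad∎$$

#### A.3.3 Second Step: Bounding the Interference in Attention

We regard (7) as the definition of $X(a,p)$ for all data and embeddings. In particular, the next lemma does not condition on Lemma 4.

**Lemma 6.** *For each $a\in\mathcal A$ and $p\in\mathcal Q$, w.h.p.,*
$$\big|X(a,p)-\lambda_p^2\,\mathbf 1[a\in\mathcal S_p]\big|\le1/256.$$

*Proof.* If all Gram matrices were the identity, (7) would equal
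$$X^\circ=M_p(a)T_p(a)-\frac1n\sum_{c'}J_p(a,c')T_p(c').$$
For $a\in\mathcal S_p$, we have $\sum_{q\in[p]}m_q(a)=m_p(a)=\pm\lambda_p$. For other $a$, we have $|M_p(a)|\lesssim\beta$. Lemmas 1 and 2 therefore give
$$\big|X^\circ-\lambda_p^2\mathbf 1[a\in\mathcal S_p]\big|\lesssim\sqrt\kappa\,\beta+\kappa/n\lesssim C^{-1/2}.\tag{8}$$

*Random signs.* Let $(s_c)_{c\in\mathcal A}$ be fresh independent uniform signs, and let $X^s$ be (7) evaluated at the embeddings $s_ce_c$. Jointly with the data, $X^s$ has the same law as $X(a,p)$. It thus suffices to fix data and embeddings satisfying (2) and Lemmas 2 and 3, and to bound $X^s-X^\circ$ w.h.p. over $s$.

In the rest of this proof, $\|\cdot\|$ is the $L^2$ norm over $s$. We will show that
$$\|X^s-X^\circ\|\lesssim\tau.\tag{9}$$
The signs multiply $\Gamma^{\mathsf X}_{cc'}$ by $s_cs_{c'}$ and $H_q(a,c)$ by $s_as_c$. So
$$X^s=s_as_p\sum_qs_q\Gamma^{\mathsf Q}_{pq}F_q-\frac{s_as_p}n\sum_{c'}s_{c'}\sum_qs_q\Gamma^{\mathsf Q}_{pq}\,U_{q,c'}Y_{q,c'},\tag{10}$$
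with the linear forms
$$F_q=\sum_cs_cH_q(a,c)T_q(c),\qquad U_{q,c'}=\sum_cs_c\Gamma^{\mathsf K}_{ac}J_q(c,c'),\qquad Y_{q,c'}=\sum_cs_c\Gamma^{\mathsf V}_{c'c}T_q(c).$$

*The linear forms.* Put $\iota_q=\mathbf 1[a\in\mathcal S_q]$. Since $S$ is injective, $\iota_q=1$ for at most two queries. By Lemma 3 and (4),
$$\|F_q-s_aM_q(a)T_q(a)\|^2\lesssim\omega^2+\rho^2\sum_cT_q(c)^2\big(M_q(a)^2+M_q(c)^2+\omega^2\big)\lesssim\omega^2+\tau^2(\theta^2+\iota_q).$$
In the last step, the terms $\rho^2T_q(c)^2M_q(c)^2$ with $c\in\mathcal S_q$ contribute $O(\rho^2)=O(\omega^2)$. It follows that
$$\|F_q-s_aM_q(a)T_q(a)\|\lesssim\tau,\qquad\|F_q\|\lesssim\theta+\iota_q.\tag{11}$$
By (2) and (4),
$$\|Y_{q,c'}-s_{c'}T_q(c')\|\lesssim\tau,\qquad\|Y_{q,c'}\|\lesssim1.\tag{12}$$
If $c'\notin\mathcal S_q$, then (2) and Lemma 2 give
$$\|U_{q,c'}-s_aJ_q(a,c')\|\lesssim\rho(1+\sqrt n\beta)\le\omega,\qquad\|U_{q,c'}\|\lesssim\theta+\iota_q.\tag{13}$$
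If $c'\in\mathcal S_q$, we still have $\|U_{q,c'}\|\lesssim1+\rho\sqrt n$. Below we use the inequality $\|UY\|\le3\|U\|\|Y\|$ for linear forms (see A.5).

*Terms with $c'\in\mathcal S_q$.* By the triangle inequality, these terms in the second part of (10) have total norm
$$O\Big(\frac{(1+k\gamma)(1+\rho\sqrt n)}n\Big)=O\Big(\frac1n+\gamma+\rho+\sqrt k\,\gamma\rho\Big)=O(\tau).$$
The terms of $X^\circ$ with $c'\in\mathcal S_p$ contribute $O(1/n)$. We discard both groups.

*Terms with $q=p$.* These equal
$$s_aF_p-\frac1n\sum_{c'\notin\mathcal S_p}s_as_{c'}U_{p,c'}Y_{p,c'}.$$
By (11)–(13), this differs in norm by $O(\tau)$ from what remains of $X^\circ$.

*Terms with $q\ne p$.* There are at most $4n$ values of $c'$. It therefore suffices to prove
$$\Big\|\sum_{q\ne p}s_q\Gamma^{\mathsf Q}_{pq}Z_q\Big\|\lesssim\tau\tag{14}$$
in two cases: $Z_q=F_q$, and $Z_q=\mathbf 1[c'\notin\mathcal S_q]\,U_{q,c'}Y_{q,c'}$ for a fixed $c'$. In both cases $\|Z_q\|\lesssim\theta+\iota_q$. By Lemma 9 and (2), the left side of (14) is at most a constant times
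$$\gamma\sqrt{k\theta^2+1}+\gamma\sum_{q\ne p}\|\partial_qZ_q\|.\tag{15}$$
The first term is $O(\tau)$ by Lemma 1. The second accounts for the fact that the embedding of $q$ also serves as a key and a value.

Call $q$ *exceptional* if $\iota_q=1$, or $q=a$, or, in the second case, $q=c'$. There are at most four exceptional queries, and each satisfies $\|\partial_qZ_q\|\le\|Z_q\|\lesssim1$.

Now let $q$ be non-exceptional. Since $q\notin\mathcal B_q$, we have $|M_q(q)|\lesssim\beta$ and $|T_q(q)|\lesssim\sqrt\kappa\beta$. In the first case,
$$|\partial_qF_q|=|H_q(a,q)T_q(q)|\lesssim\rho\theta\sqrt\kappa\,\beta\lesssim\rho\beta.$$
In the second case we may assume $c'\notin\mathcal S_q$. The coefficient of $s_q$ is $O(\rho\beta)$ in $U_{q,c'}$ and $O(\rho\sqrt\kappa\beta)$ in $Y_{q,c'}$. Hence
$$\|\partial_qZ_q\|\lesssim\rho\beta\,\|Y_{q,c'}\|+\rho\sqrt\kappa\,\beta\,\|U_{q,c'}\|\lesssim\rho\beta(1+\sqrt\kappa\,\theta)\lesssim\rho\beta.$$
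The second term of (15) is thus $O(\gamma+k\gamma\rho\beta)=O(\tau)$. This proves (14), and with it (9).

*Conclusion.* The polynomial $s_as_p(X^s-X^\circ)$ has degree at most four. By hypercontractivity and (9), w.h.p.
$$|X^s-X^\circ|\lesssim L^2\tau=C^{-1/2}.$$
Combine this with (8) and take $C$ large. ∎

Let $a_t=(S_t,x_{S_t})$. We have $\lambda_p^2\ge1/64$. By Lemmas 5 and 6, after the second step the score of $a_t$ exceeds every other score in the prefix by at least $n/128$. For every valid sequence, therefore,
$$1-\alpha_t(a_t)\le2ne^{-n/128}.\tag{16}$$

#### A.3.4 Third Step: Gating by the Key

Call a quantity *negligible* if it is at most $n^{O(1)}e^{-n/128}$ in norm. By (16), $o_t-e_{a_t}$ is negligible. Since $\|w_\nu\|\le n^{O(1)}$, Lemma 4(b) shows that the inputs of all valid sequences are regular, with gates
$$G_{(l,\sigma)}=\mathbf 1[\sigma e_{a_t}[l]>0].$$
By Lemma 5, $|f_t|\le1/4$. So (5) and (6) apply to the third step.

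The covariance matrix in (6) has norm at most $\sum_c\alpha_t(c)\|e_c-e_{a_t}\|^2$, which is negligible. The third step therefore changes $A$ by a negligible amount. Afterwards, $1-\alpha_t(a_t)$ is still negligible, and the gates are unchanged.

For two tokens $a,a'$, the number of indices $\nu$ whose gate is open on both is $r(1+\Gamma^{\mathsf Q}_{aa'})/2$. Put $\zeta=|\mathsf V|/d$. By (5) and $2\eta_3h_0^2=20/r$, the third step increases the output at $(e_p;e_a)$ by $10\Phi(p,a)$, up to a negligible error, where
$$\Phi(p,a)=\hat{\mathbb E}_3\sum_{t=1}^kz_t\phi_t,\qquad\phi_t=\big(1+\Gamma^{\mathsf Q}_{aa_t}\big)\big(\Gamma_{pp_t}+\zeta\,\Gamma^{\mathsf V}_{aa_t}\big).$$

**Lemma 7.** *Let $p=(n+t_0,\sigma)\in\mathcal Q$ and $a=(S_{t_0},b)$. W.h.p., $\sigma b\,\Phi(p,a)\ge1/5$.*

*Proof.* Expectations in this proof are over a sequence, with the embeddings fixed. For $t\ge2$, the pair $(z_{t-1},x_{S_t})$ is uniform on $\{\pm1\}^2$.

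*The term $t=t_0$.* By (2),
$$\phi_{t_0}=\big(1+\mathbf 1[x_{S_{t_0}}=b]\big)\big(\mathbf 1[z_{t_0-1}=\sigma]+\zeta\mathbf 1[x_{S_{t_0}}=b]\big)+O(\gamma).$$
If $t_0\ge2$, only the term depending on both bits correlates with $z_{t_0}$. This gives $\sigma b\,\mathbb E[z_{t_0}\phi_{t_0}]=\frac14+O(\gamma)$. If $t_0=1$, then $\sigma=z_0=1$, and the same quantity equals $\frac12+\zeta+O(\gamma)$. In either case, the batch average is w.h.p. within $O(\beta)$ of its mean.

*The means of the other terms.* For $t\ne t_0$, we have $p_t\ne p$ and $a_t\ne a$, so $|\phi_t|\lesssim\rho$. This bounds the term $t=1$ when $t_0\ne1$. For $t\notin\{1,t_0\}$,
$$\mathbb E[z_t\phi_t]=\tfrac14\big(\Gamma^{\mathsf Q}_{a,(S_t,1)}-\Gamma^{\mathsf Q}_{a,(S_t,-1)}\big)\big(\Gamma_{p,(n+t,1)}-\Gamma_{p,(n+t,-1)}\big).$$
Condition on $e_p$ and on the embeddings of positions $1,\dots,n$. The first factors are then fixed, and they are $O(\gamma)$ w.h.p. The second factors are independent and centered, with sub-Gaussian norm $O(d^{-1/2})$. W.h.p. these means therefore sum to $O(\sqrt k\,\gamma\rho)=O(\tau)$.

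*The fluctuations of the other terms.* The variables $z_1,\dots,z_k$ are independent, and $z_t\phi_t$ is a function of $(z_{t-1},z_t)$. Split the indices $t\ne t_0$ into even and odd ones. Within each class, the summands are independent across $t$ and across the batch. By Hoeffding's inequality, the total deviation is w.h.p. $O(\sqrt k\,\rho\beta)=O(\tau)$.

Altogether, $\sigma b\,\Phi(p,a)\ge\frac14-O(\beta+\tau)\ge\frac15$. ∎

### A.4 Final Proof

*Proof of Theorem 3.* We have $B\le n^4$ and $r\le n^2$, so the lemmas above involve $O(n^{10})$ events. They all hold with probability at least $1-1/n$.

On this event, A.3.4 shows that the final attention is negligibly far from one-hot on every valid sequence. By Lemmas 5 and 7,
$$z_tf_t\ge10\cdot\tfrac15-\tfrac14-o(1)>\tfrac32 .$$

It remains to treat finite precision. The scalars in (1) lie between $n^{-O(1)}$ and $n^{O(1)}$, and all weights and activations are bounded by $n^{O(1)}$. Every ReLU argument met in training, or in evaluating the final model on a valid sequence, is at least $\Lambda/5$ from zero. Every hinge argument met in training is at least $3/4$. Softmax has bounded derivatives.

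Training followed by evaluation therefore consists of a constant number of stages, each $n^{O(1)}$-Lipschitz in an $n^{-O(1)}$-neighborhood of its exact input. For a large constant $c$, rounding to multiples of $n^{-c}$ changes the final outputs and attention weights by at most $n^{-9}$. This needs $O(\log n)$ bits and preserves both conclusions. ∎

*Proof of Corollary 4.* Here constants may depend on $C$. The sample size is $3B$.

(i) Use full training with $d=r=k$. Since $n/k=O(L^5)$, we get $B=O(L\cdot L^5\cdot L^{20})$.

(ii) Use split training with $d=r=\lceil C\sqrt k\,L^5\rceil$. Then $B=O\big(L(1+\sqrt k)(1+n/\sqrt k)\big)=O(nL)$.

(iii) Use split training with $r=\lceil CkL^5\rceil$ and $d=\lceil CnL^5\rceil$. Then $B=O(L)$.

(iv) Use split training with $r=\lceil\max\{CL^5,P/n\}\rceil$ and $d=\lceil P/r\rceil$. Whichever term attains the maximum, $P>r(r-1)$, so $r\le d$. Also $P\le dr\le2P$, $d\le n$ and $r=\tilde O(k)$. Hence $B=\tilde O\big((k/r)(n/d)\big)=\tilde O(nk/P)$. If $P\le k^2$, the choice $d=r=\lceil\sqrt P\rceil\le k$ gives the same bound with $\Theta(P)$ parameters in total. ∎

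### A.5 Technical Lemmas

We use three standard inequalities.

- *Hoeffding* [16, Chapter 2]. If $\xi_i$ are independent and centered with sub-Gaussian norm $O(1)$, then w.h.p. $|\sum_iv_i\xi_i|\lesssim\sqrt L\|v\|_2$ for any fixed $v$.
- *Bernstein* [16, Chapter 2]. If the pairs $(\xi_i,\xi_i')$ are independent and their entries have sub-Gaussian norm $O(1)$, then w.h.p.
$$\Big|\sum_iv_i(\xi_i\xi_i'-\mathbb E\xi_i\xi_i')\Big|\lesssim\sqrt L\|v\|_2+L\|v\|_\infty.$$
- *Hypercontractivity* [17, Theorem 9.21]. A polynomial $Z$ of degree at most $D$ in independent uniform signs satisfies $\|Z\|_m\le(m-1)^{D/2}\|Z\|_2$ for $m\ge2$.

Taking $m=20L$ in the last inequality shows that $|Z|\lesssim L^2\|Z\|_2$ w.h.p. when $D\le4$. Taking $m=4$ and applying Cauchy–Schwarz gives $\|UY\|_2\le3\|U\|_2\|Y\|_2$ for linear forms $U,Y$.

**Lemma 8.** *Let $\varphi,\psi\in\mathbb R^{\mathcal A}$ be fixed, and let $|\mathsf X|\ge L$. W.h.p.,*
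$$|\varphi^\top\Gamma^{\mathsf X}\psi-\langle\varphi,\psi\rangle|\lesssim\sqrt{L/|\mathsf X|}\ \|\varphi\|_2\|\psi\|_2 .$$

*Proof.* The quantity $\varphi^\top\Gamma^{\mathsf X}\psi$ is the average over $l\in\mathsf X$ of the independent products
$$\Big(\sum_c\varphi_c\sqrt d\,e_c[l]\Big)\Big(\sum_c\psi_c\sqrt d\,e_c[l]\Big).$$
Each product has mean $\langle\varphi,\psi\rangle$. Its factors have sub-Gaussian norms $O(\|\varphi\|_2)$ and $O(\|\psi\|_2)$. Apply Bernstein's inequality. ∎

**Lemma 9.** *Let $Z_q$ be polynomials of degree at most two in independent uniform signs $s$. Write $Z_q=Z_q^0+s_q\,\partial_qZ_q$, where $Z_q^0$ and $\partial_qZ_q$ do not depend on $s_q$. Then*
$$\Big\|\sum_qs_qZ_q\Big\|_2\le\Big(3\sum_q\|Z_q\|_2^2\Big)^{1/2}+\sum_q\|\partial_qZ_q\|_2 .$$

*Proof.* We have $\sum_qs_qZ_q=\sum_qs_qZ_q^0+\sum_q\partial_qZ_q$. Each monomial of $s_qZ_q^0$ contains $s_q$ and has degree at most three. A given monomial therefore arises from at most three values of $q$. By Parseval's identity and Cauchy–Schwarz,
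$$\Big\|\sum_qs_qZ_q^0\Big\|_2^2\le3\sum_q\|Z_q^0\|_2^2\le3\sum_q\|Z_q\|_2^2 .$$
The triangle inequality completes the proof. ∎
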